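# Which functionals does Dialectica differentiate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gödel's Dialectica transformation is known to compute the reverse differentials of simply typed λ-terms. The logical relation expressing this can be read as a realisability relation between Dialectica witnesses and smooth functionals. We ask which functionals are realised, taking set-theoretic witnesses and the smooth type structure over the reals. At types of order at most two, we show that every realisable functional is, locally on a dense open set, the stationary value of a λ-term (with smooth first-order constants) in finitely many real parameters. Conversely, the germ of every nondegenerate stationary value extends to a total realisable functional. We then show that, at any simple type, a total smooth functional whose realiser returns multisets of uniformly bounded size is computed, on realisable arguments, by a sequential algorithm of finite depth. At order at most two the converse holds, such functionals are λ-definable locally on a dense open set, and the bound is automatic for analytic functionals.

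## 1 Introduction

**Dialectica and its reading as reverse differentiation.** Pédrot [16] presents the Dialectica interpretation [10] as a transformation of λ-terms. A witness for a function has a forward part, which computes the function, and a backward part, which sends a counter for the output to a finite multiset of counters for the input, as in the variant of Diller and Nahm [9]. Kerjean and Pédrot [13] showed that the backward part is a reverse differential. Barbarossa [1] expresses this by a logical relation $\sim$ between witnesses and arrows of a differential category, and traces it to the way lenses compose.

Two side remarks of [1] are our starting point. One is that $\sim$ can be regarded as a realisability relation, for which the known results are adequacy theorems. The other is that the types of the backward parts resemble the sequential algorithms of Berry and Curien [3]. They suggest two questions. *Which functionals have a realiser? Must they be sequential?*

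**Counters and Dirac masses.** Over the reals, a counter of type $\mathsf R\to\mathsf R$ is a pair $(x,c)$, and it stands for the covector $c\,\delta_x:h\mapsto c\,h(x)$. So a smooth functional $\Phi$ on $C^\infty(\mathbb R)$ is realisable when each $d\Phi(f)$ is a finite combination of Dirac masses. This excludes $\int_0^1f$ and $f'(0)$. It holds in the following three examples, of which the last two are defined only locally.

| $\Phi(f)$ | $d\Phi(f)$ |
|---|---|
| $f(f(0))$ | $\delta_{f(0)}+f'(f(0))\,\delta_0$ |
| a simple root $x$ of $f$ | $-\delta_x/f'(x)$ |
| the value of $f$ at a nondegenerate local maximum $x$ | $\delta_x$ |

In the first example, the location of each mass depends only on values read earlier. In the other two, the location of the mass depends on $f$ at that very location.

**This paper.** We determine how much of this circularity Dialectica allows. Sections 2 and 3 set up realisability and study how the masses move. We then prove the following.

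1. At order at most two, a realisable functional is, locally on a dense open set, a nondegenerate stationary value of a λ-term with smooth first-order constants. Every such germ is the germ of a total realisable functional (Theorem 4.2). At the points of that dense open set, a second-order invariant decides whether solving equations is enough (Proposition 4.4).
2. At any type, a total smooth functional whose realiser returns at most $n$ counters is computed, on realisable arguments, by a sequential algorithm asking at most $n(n+1)/2$ questions (Theorem 5.3). No regularity is required of the realiser.
3. At order at most two, such a functional is, locally on a dense open set, a λ-term making exactly one call for each Dirac mass (Theorem 5.4). This applies to every total analytic realisable functional of order at most two (Corollary 5.5).

The dense open sets cannot be replaced by the whole space (Remark 5.6). The second result is a global phenomenon, since the table shows that it fails locally even for $n=1$. Its proof shows that a circular dependency could be driven to a singularity by changing the slopes and curvatures of the argument at the masses. Section 6 lists what remains open.

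**Note 1.1 (Related works).** The theorems of [13, 1] go from programs to derivatives, as do the correctness theorems for CHAD [20, 15], whose cotangents at function types are implemented as finite lists. The backward pass of realisers for arithmetic is studied in [2], and a Dialectica category is obtained from deterministic strategies in [21]. The languages of [17, 8] differentiate particular higher-order primitives, such as integrals and suprema. We know of no earlier description of the functionals that admit a Dialectica reverse differential. In field theory, [7] characterises a different class, the local functionals, through their derivatives.

Several ingredients are classical. That a stationary value has an atomic differential is the envelope theorem; the converse in [18] concerns a given objective function, whereas we have to construct one. Our construction is in the spirit of generating families for Lagrangian submanifolds [12]. The use of totality in Section 5 is analogous to the use of completeness in the cylinder theorem of [11]. Lemma 3.1 is Prony's method. Lemma 4.3 combines the usual bump function on $c_0$ (cf. [6]) with Grothendieck's description of compact sets by null sequences. The final count of questions is the argument by intersecting certificates of [4, 19], and we claim no novelty for it, nor for first-order types, where the masses cannot move. The new part of Theorem 5.3 is the existence of certificates when they do move (Proposition 5.1).

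**Note 1.2.** We use convenient calculus [14, Chapter I], which is a model of differential linear logic [5]. A map is *smooth* if it sends smooth curves to smooth curves. We use the following facts from [14]. Convenient vector spaces and smooth maps form a Cartesian closed category. A smooth $\Phi$ is smooth in the ordinary sense on finite-dimensional affine subspaces. The map $(f,h)\mapsto d\Phi(f)(h)$ is smooth, is linear in $h$, and satisfies the chain rule. Smooth real functions on a Fréchet space, such as $C^\infty(\mathbb R^d)$, are continuous.

## 2 Dialectica and atomic differentials

**Realisability.** Simple types are built from one ground type $\mathsf R$. We set $[\![\mathsf R]\!]=\mathbb R$ and $[\![A\to B]\!]=C^\infty([\![A]\!],[\![B]\!])$, so the elements of $[\![A]\!]$ are total and smooth. The type $\mathsf R$ has order $0$, and the order of $A_1\to\dots\to A_k\to\mathsf R$ is one more than the largest order of the $A_j$.

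We read the witness and counter types of [1, Figure 1] in sets, with $\mathcal M$ the finite multiset monad:
$$W(\mathsf R)=C(\mathsf R)=\mathbb R,\qquad C(A\to B)=W(A)\times C(B),$$
$$W(A\to B)=(W(A)\to W(B))\times(W(A)\times C(B)\to\mathcal M[C(A)]).$$
Let $A=A_1\to\dots\to A_k\to\mathsf R$, with $k\ge0$. After uncurrying, a counter for $A$ is a pair $(\vec w,c)\in\prod_jW(A_j)\times\mathbb R$. A witness is a tuple $(\varphi,\psi_1,\dots,\psi_k)$ with $\varphi:\prod_jW(A_j)\to\mathbb R$ and $\psi_j:C(A)\to\mathcal M[C(A_j)]$.

**Definition 2.1.** We define two notions by induction on $A$.

- A multiset $[(\vec w_1,c_1),\dots,(\vec w_n,c_n)]$ of counters *represents* a linear form $\mu$ on $[\![A]\!]$ if there are tuples $\vec f_i$ with $\vec w_i\sim\vec f_i$ and $\mu(h)=\sum_ic_i\,h(\vec f_i)$ for all $h$.
- For $\Phi\in[\![A]\!]$, we write $(\varphi,\vec\psi)\sim\Phi$ if, whenever $\vec w\sim\vec f$ and $c\in\mathbb R$, we have $\varphi(\vec w)=\Phi(\vec f)$ and $\psi_j(\vec w,c)$ represents $c\,d_j\Phi(\vec f)$ for each $j$. Here $d_j$ is the $j$-th partial differential.

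We then call $(\varphi,\vec\psi)$ a *realiser* of $\Phi$. It is *$n$-bounded* if $\sum_j|\psi_j(\vec w,c)|\le n$ for all such $\vec w,c$, and *bounded* if it is $n$-bounded for some $n$.

**Remark 2.2.** These are the clauses of [1, Figure 2], unfolded down to the ground type, with a concrete choice of ground relations. There are two differences of setting. We use convenient vector spaces in place of an abstract $*$-autonomous model. We also allow arbitrary witnesses in place of closed terms, so that realisability says which new constants can be given a correct translation. At order at most two, a realiser in Gödel's original format, with one counter per argument, is $k$-bounded.

**Atomic functionals.** Let $\mathcal A$ be a commutative unital real algebra, and let $X$ be a set of unital homomorphisms $\mathcal A\to\mathbb R$. We think of them as points and write $f(x)=\delta_x(f)$. Any finite $Q\subseteq X$ admits a $u\in\mathcal A$ injective on $Q$, because $\mathcal A$ is not a finite union of proper subspaces. Polynomials in $u$ then interpolate arbitrary values on $Q$, so the $\delta_x$ are linearly independent. We write $I_Q$ for the ideal of elements vanishing on $Q$.

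**Definition 2.3.** A linear form on $\mathcal A$ is *atomic* if it is a finite sum $\sum c_i\delta_{x_i}$, with distinct *atoms* $x_i$ and nonzero *weights* $c_i$. A function $\Phi:\mathcal A\to\mathbb R$ is *atomic* if it is smooth on finite-dimensional affine subspaces and every $d\Phi(f)$ is atomic. We write $S(f)$ for the set of atoms of $d\Phi(f)$, and $S_Q(f)=S(f)\setminus Q$.

If $A$ has order at most two, then $[\![A_j]\!]=C^\infty(\mathbb R^{d_j})$ for some $d_j\ge0$. A tuple of arguments is therefore a single function $f\in C^\infty(X)$, where $X=\coprod_j\mathbb R^{d_j}$.

**Proposition 2.4.**

1. *The realisable elements of $[\![A]\!]$ form a unital subalgebra $H_A$. Put $\mathcal A=\prod_jH_{A_j}$, and let $X$ be the set of evaluations of one of the factors at a tuple of realisable elements. Every $\Phi\in H_A$ is atomic on $\mathcal A$. If $\Phi$ has an $n$-bounded realiser, then $|S(f)|\le n$ for all $f\in\mathcal A$.*
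2. *At order at most two, $\mathcal A=C^\infty(X)$. An element $\Phi\in[\![A]\!]$ is realisable iff it is atomic, and it has an $n$-bounded realiser iff moreover $|S(f)|\le n$ for all $f$.*

*Proof.* (1) Constants are realised using empty multisets, and sums by adding realisers. A product is realised by $\varphi\varphi'$ together with the maps
$$(\vec w,c)\mapsto\psi_j(\vec w,c\varphi'(\vec w))+\psi'_j(\vec w,c\varphi(\vec w)).$$
The rest is Definition 2.1 with $c=1$.

(2) Every $f\in C^\infty(\mathbb R^d)$ is realised by $f$ itself together with the maps $(x,c)\mapsto[c\,\partial_jf(x)]$, and a realiser determines $f$. So (1) gives the forward implications. Conversely, let $\Phi$ be atomic. If $\vec w\sim f$, put $\varphi(\vec w)=\Phi(f)$, and let $\psi_j(\vec w,c)$ list the pairs $(x_i,cc_i)$ for the atoms of $d\Phi(f)$ in the $j$-th component. On other $\vec w$, use arbitrary values. ∎

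**Programs and sequential algorithms.**

**Definition 2.5.** A *sequential algorithm* of depth $0$ on $\mathcal A$ is a real constant. One of depth at most $D+1$ is either a constant, or a question $x\in X$ together with, for each possible answer $f(x)$, an algorithm of depth at most $D$. No regularity in the answers is required.

For $X=\coprod_j\mathbb R^{d_j}$, a *program with $r$ calls* on $C^\infty(X)$ is given by smooth maps $a_i:\mathbb R^{i-1}\to X$ and $a:\mathbb R^r\to\mathbb R$. On input $f$ it computes
$$x_i=a_i(b_1,\dots,b_{i-1}),\qquad b_i=f(x_i)\qquad(i=1,\dots,r),$$
and returns $a(b_1,\dots,b_r)$.

Programs are exactly the denotations of the closed λ-terms of order at most two with constants for all smooth maps $\mathbb R^d\to\mathbb R$. A program is a sequence of `let` bindings, and conversely one reads a program off the η-long normal form of a term. Extra real parameters correspond to extra one-point components of $X$. By the chain rule, the differential of a program is $\sum_ic_i\delta_{x_i}$, where
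$$c_i=\partial_ia(b)+\sum_{j>i}c_j\,\langle\nabla f(x_j),\partial_ia_j(b)\rangle.\tag{1}$$

## 3 Atoms and their motion

Since realisers are arbitrary functions, any regularity of the atoms has to be recovered from $\Phi$.

**Lemma 3.1.** *Fix $u\in\mathcal A$ and $m\ge1$. For an atomic form $\nu$, put $\Delta(\nu)=\det(\nu(u^{i+j}))_{0\le i,j<m}$. If $\nu$ has fewer than $m$ atoms, then $\Delta(\nu)=0$. If $\nu=\sum_{i=1}^mc_i\delta_{x_i}$, then*
$$\Delta(\nu)=\prod_ic_i\prod_{i<j}(u(x_i)-u(x_j))^2.$$
*Suppose this is nonzero, and put $P_\nu(\tau)=\prod_i(\tau-u(x_i))$. Then the coefficients of $\Delta(\nu)P_\nu$ are universal polynomials in the numbers $\nu(u^j)$, $j<2m$. Moreover*
$$c_i\,k(x_i)=\nu(k\,\ell_i(u))\qquad(k\in\mathcal A),$$
*where the $\ell_i$ are the Lagrange polynomials of the roots of $P_\nu$.*

*Proof.* The matrix is $V^{\mathsf T}\mathrm{diag}(c)V$, with $V$ the Vandermonde matrix of the $u(x_i)$. It is also the matrix of the linear system $\nu(u^jP_\nu(u))=0$, $j<m$, for the non-leading coefficients of $P_\nu$, so Cramer's rule applies. The last formula is immediate. ∎

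By the *Euclidean case* we mean either $\mathcal A=C^\infty(X)$ with $X$ a finite disjoint union of Euclidean spaces, or the algebra of polynomials on $X=\mathbb R^d$. We write $y$ for the variable on $X$.

**Lemma 3.2.** *Let $\nu_s$ be atomic forms, with $s$ in an open subset of a Fréchet space, such that $s\mapsto\nu_s(k)$ is smooth for each $k$. Then the number of atoms is lower semicontinuous in $s$. In the Euclidean case, where this number is locally constant, the atoms and weights can locally be labelled as smooth functions of $s$.*

*Proof.* Suppose $\nu_{s_0}$ has $m\ge1$ atoms, and choose $u$ injective on them. Then $\Delta(\nu_s)\ne0$ near $s_0$, which gives semicontinuity. For the second claim, simple roots depend smoothly on the polynomial. Apply the last formula of Lemma 3.1 to the indicator functions of the components and to the coordinates. ∎

**Note 3.3.** For the rest of this section we are in the Euclidean case, $\Phi$ is atomic, $Q\subseteq X$ is finite, and $E$ is a coset of $I_Q$. Section 4 only needs $Q=\emptyset$.

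Let $e_Q(y)$ be the product of the $|y-q|^2$ over the $q\in Q$ in the component of $y$. The form $k\mapsto d\Phi(g)(e_Qk)$ has atoms $S_Q(g)$, so Lemma 3.2 applies to $S_Q$.

Given distinct points $x=(x_1,\dots,x_m)$ outside $Q$, define $\rho_i^x\in I_Q$ to be zero off the component of $x_i$, and on that component
$$\rho_i^x=1-(1-L^2)^3,\qquad L(y)=\prod_z\frac{|y-z|^2}{|x_i-z|^2}.$$
Here $z$ ranges over the points of $Q\cup\{x_j:j\ne i\}$ in that component. Then $\rho_i^x$ varies smoothly with $x$ in a finite-dimensional space, and $\rho_i^x=\delta_{ij}+O(|y-x_j|^3)$ at $x_j$. Put
$$\eta_i^x(p_i)=\rho_i^x\,\langle p_i,y-x_i\rangle,\qquad\eta^x(p)=\sum_i\eta_i^x(p_i).$$
Thus $\eta^x(p)$ has value $0$ and gradient $p_i$ at $x_i$.

Let $\Omega\subseteq E$ be *finitely open*, meaning that its trace on each finite-dimensional affine subspace of $E$ is open. Suppose that $|S_Q|=m$ on $\Omega$. By Lemma 3.2, the atoms $x_i$ outside $Q$ and their weights $c_i$ have derivatives $\partial_hx_i,\partial_hc_i$ in every direction $h\in I_Q$. For $g\in\Omega$ and $h,k\in I_Q$ we get
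$$d^2\Phi(g)(h,k)=\sum_i\big(\partial_hc_i\;k(x_i)+c_i\langle\nabla k(x_i),\partial_hx_i\rangle\big).\tag{2}$$
In particular,
$$\partial_hc_i=d^2\Phi(g)(h,\rho_i^x),\qquad c_i\langle p_i,\partial_hx_i\rangle=d^2\Phi(g)(h,\eta_i^x(p_i)).$$
The right side of (2) involves only the 1-jets of $k$ at the $x_i$. By symmetry of $d^2\Phi$, it also involves only the 1-jets of $h$ there. So in the last two formulas we may replace $h$ on the right by $\sum_j\big(h(x_j)\rho_j^x+\eta_j^x(\nabla h(x_j))\big)$. This gives
$$|\partial_hc_i|+|c_i\,\partial_hx_i|\le\Gamma(g,x)\sum_j\big(|h(x_j)|+|\nabla h(x_j)|\big).\tag{3}$$
Here $\Gamma(g,x)$ is the sum of the absolute values of $d^2\Phi(g)$ on ordered pairs taken from the $\rho_j^x$ and the $\eta_j^x(v)$, with $v$ a standard basis vector. It is defined for *all* $g\in E$ and all tuples $x$ of distinct points outside $Q$. It is continuous when $g$ ranges over a finite-dimensional affine subspace.

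**Definition 3.4.** For $g\in\Omega$ with atoms $x$ outside $Q$, let $\mathcal B_g$ be the symmetric bilinear form
$$\mathcal B_g(p,p')=d^2\Phi(g)(\eta^x(p),\eta^x(p')).$$

This form measures how the atoms respond to a change of slopes. If $\mathcal B_g=0$, the same substitution gives
$$|c_i\,\partial_hx_i|\le\Gamma(g,x)\sum_j|h(x_j)|.\tag{4}$$

**Lemma 3.5.** *Suppose the segment $[g,g+h]$ lies in $\Omega$.*

1. *If $h$ and $\nabla h$ vanish on $S_Q(g)$, then $S_Q$, its weights and $\Phi$ are constant on the segment.*
2. *If $h$ vanishes on $S_Q(g)$ and $\mathcal B=0$ on the segment, then $S_Q$ and $\Phi$ are constant on the segment.*

*Proof.* Label the atoms $x(t)$ of $g+th$ smoothly, for $0\le t\le1$. The weights are bounded away from zero and $\Gamma$ is bounded. By (3), respectively (4), we have $|\dot x(t)|\le\kappa|x(t)-x(0)|$ for some constant $\kappa$. Gronwall's lemma shows that $x$ is constant. Hence $d\Phi(g+th)(h)=0$. In the first case, (3) also gives $\dot c_i=0$. ∎

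## 4 Dialectica and stationary values

In this section $A$ has order at most two, so $\mathcal A=C^\infty(X)$, with its Fréchet topology.

**Definition 4.1.** Let $K(f,z)$ be a program with parameters $z\in\mathbb R^r$, and let $z_0$ be a nondegenerate critical point of $K(f_0,\cdot)$. For $f$ near $f_0$, let $z(f)$ be the unique critical point of $K(f,\cdot)$ near $z_0$. We call the germ of $f\mapsto K(f,z(f))$ a *stationary value* at $f_0$.

The map $z(f)$ exists and is continuous by the implicit function theorem with a topological parameter, since $K$ and its $z$-derivatives are jointly continuous. It is smooth, by the ordinary implicit function theorem applied along smooth curves.

Call $f$ a *regular point* of an atomic $\Phi$ if $|S|$ is constant near $f$.

**Theorem 4.2.** *Let $A$ have order at most two.*

1. *If $\Phi\in[\![A]\!]$ is realisable, its regular points form a dense open set. At each regular point $f_0$, the germ of $\Phi$ is a stationary value of a program making $|S(f_0)|$ calls to $f$.*
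2. *Every stationary value is the germ of a realisable element of $[\![A]\!]$.*

The second part needs realisable bump functions, which are constructed in the Appendix.

**Lemma 4.3.** *For each neighbourhood $N$ of $0$ in $C^\infty(X)$ there is a smooth atomic functional, equal to $1$ near $0$, whose closed support lies in $N$.*

*Proof of Theorem 4.2.* (1) The regular set is open by definition. The sets $\{|S|\le n\}$ are closed, by Lemma 3.2, and they cover $C^\infty(X)$. By Baire's theorem, each nonempty open set contains a nonempty open set on which $|S|$ is bounded. The points of the latter where $|S|$ is largest are regular. This proves density.

Let $f_0$ be regular, with atoms $x^0=(x^0_1,\dots,x^0_n)$. Choose open balls $U_i\ni x_i^0$ with disjoint closures. Choose smooth functions $\chi_i$, supported in the component of $x_i^0$ and equal to $\delta_{ij}$ on $U_j$. On a convex open neighbourhood $N$ of $f_0$ we can write
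$$d\Phi(g)=\sum_i\hat c_i(g)\,\delta_{\hat x_i(g)},$$
with $\hat c_i\ne0$ and $\hat x_i\in U_i$ smooth. Define
$$\sigma(x,p,b)=f_0+\sum_i\chi_i\cdot\big(b_i-f_0(x_i)+\langle p_i,y-x_i\rangle\big),$$
$$K(f,x,p)=\Phi\big(\sigma(x,p,f(x_1),\dots,f(x_n))\big).$$
Since $\Phi\circ\sigma$ is a smooth function of finitely many reals, $K$ is a program with $n$ calls to $f$ and parameters $(x,p)$.

Put $v=f-f_0$ and $g=\sigma(x,p,f(x))$. For $(f,x,p)$ near $(f_0,x^0,0)$ we have $g\in N$ and $x_i\in U_i$. The chain rule gives
$$\nabla_{x_i}K=\hat c_i(g)\,\big(\nabla v(x_i)-p_i\big),\qquad\nabla_{p_i}K=\hat c_i(g)\,\big(\hat x_i(g)-x_i\big).$$
So $(x^0,0)$ is a critical point of $K(f_0,\cdot)$. By the first formula, its Hessian in $(x,p)$ has the form
$$\begin{pmatrix}0&-\hat C\\-\hat C&*\end{pmatrix},$$
where $\hat C$ is block diagonal with blocks $\hat c_i(f_0)\,\mathrm{Id}$. This matrix is invertible.

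For $f$ near $f_0$, the nearby critical point satisfies $\hat x(g)=x$ and $p_i=\nabla v(x_i)$. On $U_i$ we then have
$$f-g=v-v(x_i)-\langle\nabla v(x_i),y-x_i\rangle.$$
So $f-g$ has zero 1-jet at the atoms of $d\Phi(g)$. Since $[g,f]\subseteq N$, Lemma 3.5(1) gives $\Phi(f)=\Phi(g)=K(f,x,p)$.

(2) Let $\Psi(f)=K(f,z(f))$ be defined on an open set $f_0+N$. Since $z(f)$ is critical, $d\Psi(f)=d_fK(f,z(f))$, which is atomic. Take $\chi$ as in Lemma 4.3. The product $\chi(f-f_0)\Psi(f)$, extended by zero, is smooth and atomic, and it agrees with $\Psi$ near $f_0$. It is realisable by Proposition 2.4. ∎

**Is solving equations enough?** Let $K,F_1,\dots,F_r$ be programs with parameters $z\in\mathbb R^r$. Suppose that $F(f_0,z_0)=0$ and that $\partial_zF(f_0,z_0)$ is invertible. Let $z(f)$ be the zero of $F(f,\cdot)$ near $z_0$. We call the germ of $K(f,z(f))$ an *implicit value*. The equations $\nabla_zK=0$ of Definition 4.1 need not have this form, because they involve derivatives of $f$.

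**Proposition 4.4.** *The germ of a realisable $\Phi$ at a regular point $f_0$ is an implicit value iff $\mathcal B_g=0$ for all $g$ near $f_0$.*

*Proof.* Suppose $\mathcal B=0$ on $N$, in the notation of the previous proof. Put $g=\sigma(x,0,f(x))$ and $F(f,x)=x-\hat x(g)$. Near $(f_0,x^0)$ the components of $F$ agree with programs, and $F(f_0,x)=x-x^0$. At a nearby zero of $F$, the function $f-g$ vanishes on $S(g)$. So $\Phi(f)=\Phi(g)=K(f,x,0)$ by Lemma 3.5(2).

Conversely, suppose $\Phi$ is an implicit value, and let $g$ be near $f_0$. Let $Z$ be a finite set containing $S(g)$ and all points called by $K$ and $F$ at $(g,z(g))$. For $h\in I_Z$ and small $t$, uniqueness of the zero gives $z(g+th)=z(g)$, and hence $\Phi(g+th)=\Phi(g)$. So $d^2\Phi(g)(h,h)=0$. The gradients of $h$ on $S(g)$ are arbitrary, so $\mathcal B_g=0$. ∎

**Remark 4.5.** The table in the introduction separates programs, implicit values and stationary values. For the local maximum, $\mathcal B_f(p,p')=-pp'/f''(x)$, so it is not an implicit value.

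Neither the root nor the maximum is computed by an algorithm of finite depth on any nonempty open set. Indeed, suppose that $f$ lies in this open set and that its atom avoids the set $Q$ of questions asked so far. A small perturbation in $I_Q$ preserves the answers and makes the atom avoid the next question too. At a leaf, the output is constant on a coset of $I_Q$, whereas $d\Phi(f)$ does not vanish on $I_Q$.

By Theorem 4.2(2), there are therefore total realisable functionals which, on some nonempty open set, are nowhere locally sequential of finite depth.

## 5 Dialectica and sequentiality

We now show that a bound on the number of atoms rules out these examples. We return to arbitrary $\mathcal A$ and $X$, as in Definition 2.3.

**A largest set of atoms is a certificate.**

**Proposition 5.1.** *Let $\Phi:\mathcal A\to\mathbb R$ be atomic, let $Q\subseteq X$ be finite, and let $E$ be a coset of $I_Q$ on which $|S_Q|\le m$. Suppose $f\in E$ and $T=S_Q(f)$ has exactly $m$ elements. Then $\Phi$ is constant on $f+I_{Q\cup T}$.*

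*Proof.* If $m=0$, then $d\Phi$ vanishes on $I_Q$ throughout $E$, and we are done. Let $m\ge1$.

*Reduction to polynomials.* Given $h\in I_{Q\cup T}$, choose $u\in\mathcal A$ injective on $Q\cup T$, and let $\pi=(u,h):X\to\mathbb R^2$. For $R\in\mathbb R[y_1,y_2]$ put $\Psi(R)=\Phi(f+R(u,h))$. Then $\Psi$ is atomic, since $d\Psi(R)$ is the image of $d\Phi(f+R(u,h))$ under $\pi$. For $R\in I_{\pi(Q)}$, this image has at most $m$ atoms outside $\pi(Q)$. For $R=0$, these atoms are exactly the $m$ points of $\pi(T)$. Since $y_2$ vanishes on $\pi(Q\cup T)$, the proposition for $\Psi$ gives
$$\Phi(f+h)=\Psi(y_2)=\Psi(0)=\Phi(f).$$

So we may assume that $\mathcal A$ is the algebra of polynomials on $\mathbb R^2$. The set $\Omega=\{g\in E:|S_Q(g)|=m\}$ is finitely open by Lemma 3.2, so Section 3 applies. In the rest of the proof, "atoms" means atoms outside $Q$.

*Step 1. If $g\in\Omega$ and $h\in I_Q$ has zero 1-jet on $S_Q(g)$, then $S_Q(g+th)=S_Q(g)$ for all real $t$.*

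The restriction of an atomic form to $I_Q$ determines its atoms and their weights. The set of $t$ such that $d\Phi(g+th)=d\Phi(g)$ on $I_Q$ contains $0$ and is closed. It is open by Lemma 3.5(1).

*Step 2. We have $\mathcal B_g=0$ for all $g\in\Omega$.*

Otherwise the symmetric form $\mathcal B_g$ has an eigenvector $p\ne0$ with a real eigenvalue $\beta\ne0$. Let $x_i,c_i$ be the atoms and weights at $g$. For small $s$, let $x(s)$ be the atoms at $g+s\eta^x(p)$. By (2), $c_i\dot x_i=\beta p_i$, where a dot denotes the derivative at $s=0$. Put
$$\tilde g_s=g+s\eta^x(p)+\frac1{2\beta}\sum_ic_i\,\rho_i^{x(s)}\,|y-x_i(s)|^2.$$
This is a smooth curve in a finite-dimensional affine subspace of $E$. By Step 1 it lies in $\Omega$, and its atoms are again $x(s)$. Its velocity at $s=0$ is
$$\eta^x(p)-\frac1\beta\sum_ic_i\rho_i^x\langle\dot x_i,y-x_i\rangle+\frac1{2\beta}\sum_ic_i\,\dot\rho_i\,|y-x_i|^2.$$
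The first two terms cancel. Differentiating the identities $\rho_i^{x(s)}(x_j(s))=\delta_{ij}$ and $\nabla\rho_i^{x(s)}(x_j(s))=0$ shows that $\dot\rho_i$ has zero 1-jet at every $x_j$. So the velocity has zero 1-jet at the atoms. Now (3), applied at $\tilde g_0$, gives $\dot x=0$. This contradicts $\beta p\ne0$.

Consequently (4) and Lemma 3.5(2) hold throughout $\Omega$.

For the next two steps, fix $g\in E$ with $S_Q(g)=T=\{x_1,\dots,x_m\}$, an index $i$ and a vector $p\in\mathbb R^2$. Put
$$h=\eta_i^x(p),\qquad J=\{t\in\mathbb R:S_Q(g+th)=T\},\qquad\gamma_j(t)=d\Phi(g+th)(\rho_j^x).$$
The set $J$ contains $0$ and is open, by Lemma 3.5(2). The $\gamma_j$ are smooth on all of $\mathbb R$, and on $J$ they are the weights.

*Step 3. On each component of $J$, each $\gamma_j$ is a nonzero quotient of two affine functions.*

Rational functions that agree on an interval coincide, so it suffices to prove this locally. Replacing $g$ by $g+th$, it suffices to prove it near $t=0$.

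Let $x(s)$ be the atoms at $g+s\rho_j^x$. For small $s$ and $t$, Lemma 3.5(2) gives
$$\Phi\big(g+s\rho_j^x+t\,\eta_i^{x(s)}(p)\big)=\Phi(g+s\rho_j^x).$$
Put $\xi_j=\langle p,\dot x_i\rangle$. Since $\eta_i^{x(s)}(p)$ vanishes at $x_l(s)$, its $s$-derivative at $s=0$ takes the value $-\delta_{il}\xi_j$ at $x_l$. Differentiating the identity at $s=0$ therefore gives
$$\gamma_j(t)-t\xi_j\gamma_i(t)=\gamma_j(0).$$
Taking first $j=i$ and then arbitrary $j$, we obtain
$$\gamma_j(t)=\gamma_j(0)+\frac{t\,\xi_j\,\gamma_i(0)}{1-t\xi_i}.$$

*Step 4. The complement of $J$ is finite.*

The difficulty is that a weight can pass through zero, after which the atom might reappear elsewhere. Let $(t_0,t_1)$ be a component of $J$ with $t_1<\infty$. We show that $(t_1,t_1+\varepsilon)\subseteq J$ for some $\varepsilon>0$.

By Step 3 and continuity, the rational function that equals $\gamma_j$ on $(t_0,t_1)$ has no pole at $t_1$. Hence $\gamma_j$ has at most a simple zero at $t_1$. We shall use twice the following consequence of Taylor's formula. If a smooth function vanishes just to the left of $t_1$, then its quotient by a smooth function with a zero of finite order at $t_1$ extends smoothly across $t_1$, and vanishes there to infinite order.

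Put $\nu_t(k)=d\Phi(g+th)(e_Qk)$, and apply Lemma 3.1 with $u$ injective on $T$. The smooth function $\Delta(\nu_t)$ is a nonzero constant times $\prod_j\gamma_j(t)$ on $(t_0,t_1)$. So it vanishes to at most finite order at $t_1$, and it is nonzero on a punctured neighbourhood of $t_1$. On that neighbourhood $g+th\in\Omega$.

Let $P(\tau)=\prod_j(\tau-u(x_j))$. The polynomial $\Delta(\nu_t)(P_{\nu_t}-P)$ extends smoothly across $t_1$ and vanishes to its left. Hence $P_{\nu_t}$ extends smoothly across $t_1$, with value $P$. Since the roots of $P$ are simple, the roots of $P_{\nu_t}$ and their Lagrange polynomials $\ell_{j,t}$ are smooth near $t_1$. Label the atoms $x_j(t)$ and weights $c_j(t)$ accordingly. Then
$$\tilde c_j(t):=e_Q(x_j(t))\,c_j(t)=\nu_t(\ell_{j,t}(u)),$$
$$\tilde c_j(t)\,(x_j(t)-x_j)=\nu_t\big((y-x_j)\,\ell_{j,t}(u)\big).$$
Both right sides are smooth across $t_1$. To the left of $t_1$, the first equals $e_Q(x_j)\gamma_j(t)$ and the second is zero. So $\tilde c_j$ has at most a simple zero at $t_1$, and $z(t)=x(t)-x$ is smooth and vanishes to infinite order at $t_1$. In particular $|c_j(t)|\ge\kappa_0(t-t_1)$ just to the right of $t_1$, for some $\kappa_0>0$.

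The function $\Gamma(g+th,x(t))$ is bounded near $t_1$, and $h$ vanishes on $T$. So (4) gives, for some constant $\kappa$,
$$|\dot z(t)|\le\frac{\kappa\,|z(t)|}{t-t_1}\qquad(t_1<t<t_1+\varepsilon).$$
Thus $|z(t)|^2(t-t_1)^{-2\kappa}$ is nonincreasing. It tends to $0$ as $t\downarrow t_1$, so $z=0$. This proves $(t_1,t_1+\varepsilon)\subseteq J$.

On the component of $J$ that starts at $t_1$, the $\gamma_j$ are given by the same rational functions as before, because the Taylor series at $t_1$ agree. By continuity, $d\Phi(g+t_1h)=\sum_j\gamma_j(t_1)\delta_{x_j}$ on $I_Q$. Since $t_1\notin J$, some $\gamma_j(t_1)$ is zero. Each of the $m$ rational functions has at most one zero. So, moving right from $0$, we reach an unbounded component after at most $m$ endpoints. Replacing $p$ by $-p$ handles negative $t$.

*Step 5. Conclusion.*

Let $h\in I_{Q\cup T}$. Write $h=h_0+h_1+\dots+h_m$, where $h_i=\eta_i^x(\nabla h(x_i))$ for $i\ge1$. Then $h_0$ has zero 1-jet on $T$. Apply Step 1 to $h_0$, and then Step 4 to $h_1,\dots,h_m$ in turn. This shows that $S_Q(f+\sum_is_ih_i)=T$ for a dense set of $s\in\mathbb R^{m+1}$. At each such $s$, all partial derivatives of $s\mapsto\Phi(f+\sum_is_ih_i)$ vanish, because $h_i\in I_{Q\cup T}$. So this smooth function is constant, and $\Phi(f+h)=\Phi(f)$. ∎

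**Lemma 5.2.** *In the situation of Proposition 5.1, with $m\ge1$, we have $|S_{Q\cup T}|\le m-1$ on $E$.*

*Proof.* Otherwise there is $g\in E$ such that $T'=S_Q(g)$ has $m$ elements and is disjoint from $T$. Choose $h\in I_Q$ with $d\Phi(f)(h)\ne0$. Choose $e\in\mathcal A$ equal to $0$ on $Q\cup T'$ and to $1$ on $T$. By Lemma 3.2, the form $k\mapsto d\Phi(f+sh)(ek)$ has at least $m$ atoms for small $s$. Hence $T_s=S_Q(f+sh)$ has $m$ elements and is disjoint from $T'$.

By interpolation, some $g_s\in E$ agrees with $f+sh$ on $T_s$ and with $g$ on $T'$. Proposition 5.1 gives $\Phi(f+sh)=\Phi(g_s)=\Phi(g)$ for all small $s$. This contradicts the choice of $h$. ∎

**Bounded realisers are sequential.**

**Theorem 5.3.** *Let $A$ be any simple type. If $\Phi\in[\![A]\!]$ has an $n$-bounded realiser, then its restriction to realisable arguments is computed by a sequential algorithm of depth at most $n(n+1)/2$.*

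*If $A$ has order at most two, all arguments are realisable, and conversely every $\Phi\in[\![A]\!]$ computed by an algorithm of depth at most $D$ has a $D$-bounded realiser.*

*Proof.* We use the algebra $\mathcal A$ of Proposition 2.4. We show by induction on $m$ that, if $|S_Q|\le m$ on a coset $E$ of $I_Q$, then $\Phi|_E$ has an algorithm of depth at most $m(m+1)/2$.

For $m=0$, the function $\Phi|_E$ is constant. For $m\ge1$, we may assume that the bound is attained, by $T=S_Q(f)$ say. Ask the $m$ questions in $T$. The answers determine a coset of $I_{Q\cup T}$ inside $E$. By Lemma 5.2, the induction hypothesis applies to it with $m-1$. This completes the induction, and we take $Q=\emptyset$, $m=n$.

Conversely, let $Z$ be the set of questions asked on input $f$. Then $\Phi$ is constant on $f+I_Z$. So $d\Phi(f)$ vanishes on $I_Z$, and is a linear combination of the $\delta_x$ with $x\in Z$. Apply Proposition 2.4(2). ∎

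The algorithm just constructed need not depend smoothly on the answers. Generically it can be made to, and its superfluous questions can be removed. This gives the following theorem, whose proof is in the Appendix.

**Theorem 5.4.** *Let $A$ have order at most two, and let $\Phi\in[\![A]\!]$ have a bounded realiser. Then for all $f$ in a dense open subset of $C^\infty(X)$, the functional $\Phi$ agrees near $f$ with a program making exactly $|S(f)|$ calls.*

No program with fewer calls can agree with $\Phi$ near $f$, since its differential would have fewer atoms.

**Corollary 5.5.** *Let $A$ have order at most two, and let $\Phi\in[\![A]\!]$ be real analytic on each finite-dimensional affine subspace. Then $\Phi$ is realisable iff it is computed by a sequential algorithm of finite depth. In that case the conclusion of Theorem 5.4 holds.*

*Proof.* It suffices to show that $|S|$ is bounded when $\Phi$ is atomic. Let $f_0$ be a regular point, and suppose that $m=|S(f)|>|S(f_0)|$ for some $f$. Take $u$ injective on $S(f)$. By Lemma 3.1, the analytic function $t\mapsto\Delta\big(d\Phi(f_0+t(f-f_0))\big)$ vanishes near $0$ but not at $1$. This is impossible. ∎

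**Remark 5.6.** The exceptional sets in Theorems 4.2(1) and 5.4 can be nonempty. On $C^\infty(\mathbb R)$, put
$$\Phi(f)=e^{-1/t^2}f\big(2+\sin(1/t)\big),\qquad t=f(0),$$
with $\Phi(f)=0$ when $t=0$. For a smooth curve $f_s$, the function $e^{-1/t^2}f_s(2+\sin(1/t))$ is smooth in $(s,t)$, so $\Phi$ is smooth. It is computed with two questions, so it has a 2-bounded realiser.

Suppose $f_0(0)=0$. Then every point of $[1,3]$ is an atom of $d\Phi(f)$ for some $f$ arbitrarily close to $f_0$. The atoms of a program or of a stationary value, by contrast, stay near a fixed finite set as $f\to f_0$. So the germ of $\Phi$ at $f_0$ is neither.

## 6 Future work questions

The main open point is order three and above. Theorem 5.3 holds there, but it does not characterise definability, because λ-terms need not have bounded realisers. For instance, the differential of $\lambda F.\,F(\lambda x.\,F(\lambda y.\,x))$ at $F(f)=f(1)+\dots+f(n)$ has $n+1$ atoms. One could instead bound the number of counters in terms of bounds on the arguments, in the manner of majorisability. Does such a hereditary bound force a form of sequentiality?

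At order two, our descriptions by programs and stationary values hold on dense open sets. We do not know which additional primitives would also account for singular germs such as that of Remark 5.6.

Finally, Step 4 of Proposition 5.1 uses derivatives of arbitrarily high order. We do not know how much differentiability the result really needs.

## A Appendix: the remaining proofs

*Proof of Lemma 4.3.* There are $r\in\mathbb N$, $\varepsilon>0$ and a closed ball in each component of $X$ such that $N$ contains the closed set
$$N'=\{h:|\mu(h)|\le\varepsilon\text{ for all }\mu\in\Lambda\}.$$
Here $\Lambda$ consists of the forms $h\mapsto\partial^\alpha h(x)$, with $|\alpha|\le r$ and $x$ in one of the balls. Let $\|\cdot\|$ be the $C^{r+1}$ seminorm on slightly larger balls, and let $\|\cdot\|_*$ be the dual norm. By the mean value theorem, $\Lambda$ is totally bounded for $\|\cdot\|_*$. Each element of $\Lambda$ is a $\|\cdot\|_*$-limit of finite difference quotients, which are atomic.

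Choose finite sets $F_j$ of atomic forms of finite norm, for $j\ge0$, such that each $\mu\in\Lambda$ is within $4^{-j}$ of some $\mu_j\in F_j$. Let $\omega_1,\omega_2,\dots$ list the forms $2\nu$ with $\nu\in F_0$, followed by the forms
$$2^{j+2}(\nu'-\nu)\qquad\text{with }\nu\in F_j,\ \nu'\in F_{j+1},\ \|\nu'-\nu\|_*\le2\cdot4^{-j},$$
in order of increasing $j$. Then $\|\omega_i\|_*\to0$. From $\mu=\mu_0+\sum_j(\mu_{j+1}-\mu_j)$ we get
$$|\mu(h)|\le\sup_i|\omega_i(h)|\qquad(\mu\in\Lambda).$$

Take a smooth $\theta$, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $[-1,1]$. Put $\chi(h)=\prod_i\theta(\omega_i(h)/\varepsilon)$. On each open set $\{\|h\|<R\}$, all but finitely many factors are identically $1$. So $\chi$ is smooth and atomic. It equals $1$ when $\|h\|$ is small, and it vanishes outside $N'$. ∎

*Proof of Theorem 5.4.* Let $|S|\le n$ everywhere. It suffices to show that each nonempty open set $N$ can be shrunk to a nonempty open set on which $\Phi$ is a program with $|S(f)|$ calls.

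*Constructing the calls.* Suppose smooth maps $a_1,\dots,a_r$ as in Definition 2.5 have been chosen, and that they call distinct points on every input in $N$. Let $\mathsf b:N\to\mathbb R^r$ give the answers. For $b\in\mathbb R^r$ such that the points $a_i(b)$ are distinct, put
$$Q_b=\{a_1(b),\dots,a_r(b)\},\qquad E_b=\{g:g(a_i(b))=b_i\text{ for all }i\}.$$
For any $g\in C^\infty(X)$, put
$$g^{(b)}=g+\sum_i\big(b_i-g(a_i(b))\big)\,\rho_i^{(a_1(b),\dots,a_r(b))},$$
where the $\rho_i$ are those of Note 3.3 for $Q=\emptyset$. Then $g^{(b)}$ lies in $E_b$, depends smoothly on $b$, and equals $g$ if $g\in E_b$. Taking $g\in N$ shows that $\mathsf b(N)$ is open.

We maintain the invariant that $|S_{Q_b}|\le m$ on $E_b$ for all $b\in\mathsf b(N)$. It holds initially with $r=0$ and $m=n$. Lowering $m$ if necessary, assume that the bound is attained at some $b^0\in\mathsf b(N)$ and $g\in E_{b^0}$.

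Suppose $m\ge1$. Apply Lemma 3.2 to the forms $k\mapsto d\Phi(g^{(b)})(e_{Q_b}k)$. For $b$ near $b^0$, the set $S_{Q_b}(g^{(b)})$ has at least $m$ elements, hence exactly $m$. These are smooth functions $a_{r+1}(b),\dots,a_{r+m}(b)$. Extend them to total smooth maps without changing them on a smaller open neighbourhood $V$ of $b^0$. Append them as new calls, and replace $N$ by $\mathsf b^{-1}(V)$. The called points remain distinct. By Lemma 5.2, the invariant now holds with $m-1$.

After at most $n$ rounds we reach $m=0$. Then $\Phi$ is constant on $E_b$ for each $b\in\mathsf b(N)$. So $\Phi(f)=a(\mathsf b(f))$ on $N$, where $a(b)=\Phi(g^{(b)})$ is smooth. Shrinking $N$ and extending $a$, we find that $\Phi$ is a program on $N$.

*Removing calls.* Shrink $N$ so that each coefficient $c_j$ of (1) is either nowhere zero on $N$ (a *live* call) or identically zero (a *dead* call). Since the called points are distinct, there are exactly $|S(f)|$ live calls.

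Put $p_j=\nabla f(x_j)$. By (1), $c_j$ depends only on $b$ and on the $p_l$ with $l>j$. By adding a small $\eta^x(p')$ to $f$, we can vary the $p_j$ independently while keeping $b$ fixed.

Let $i$ be dead. We show by increasing induction on $j>i$ that $c_j\,\partial_ia_j=0$ on $N$. Given this for smaller indices, (1) reads
$$0=\partial_ia(b)+\sum_{l\ge j}c_l\,\langle p_l,\partial_ia_l(b)\rangle.$$
None of these $c_l$ depends on $p_j$, so differentiating in $p_j$ proves the claim. Equation (1) then also gives $\partial_ia=0$.

Hence, on an open box inside $\mathsf b(N)$, neither $a$ nor any live $a_j$ depends on a dead answer. Restrict $N$ to the preimage of this box. Replace the dead answers by their values at one point of the box, and delete the dead calls. The resulting program still computes $\Phi$ on $N$, and it makes $|S(f)|$ calls. ∎
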